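\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coroll}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{Ass}{Assumption}[section]
\newcommand{\eps}{\varepsilon}

\title{\textbf{Algebraic covariance recovery from a spectral norm bound:\\ worst-case thresholds and the limits of un-shrinkage}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a $p\times p$ low rank plus sparse covariance matrix from an input whose error is known only to have spectral norm at most $\eps$. This is the information on which Farn\`e and Montanari base the consistency proof of their ALCE and UNALCE estimators. Let $d$ bound the number of off-diagonal non-zeros per row of the sparse component, and let $\eta$ bound the leverages of the low rank component. Suppose that $d\to\infty$, $\eta d^2\to0$, $\eta\ge d^{-a}$ and $p\ge d^b$, with $a<3$ and $b>a$ fixed. We prove that the rank and the sign pattern can be recovered when the non-zero residual covariances exceed $(2+o(1))\eps$ and the latent eigenvalues exceed $(1+o(1))\sqrt{2d}\,\eps$, and that neither constant can be lowered. The earlier eigenvalue condition has order at least $d^3\eps$. We also find the exact constant in three other incoherence regimes. The proofs combine a spectral Moore bound for signed matrices with examples from finite geometry. If $p\ge1/\eta+10(d+1)$, nuclear norm plus $l_1$ norm penalization needs eigenvalues above $d\eps$ however it is tuned, and un-shrinking an algebraically consistent solution can leave a loss of $d\eps/2$. A polynomial-time estimator attains the optimal order $\sqrt d\,\eps$ whenever $\eta(d+1)\le1/500$. All lower bounds concern worst-case errors, not clean Gaussian samples.
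\end{abstract}

\section{Introduction}

Large covariance matrices are often described by a few common factors together with a small number of direct links between variables. An analyst who adopts this description wants an accurate estimate, and also wants to know how many factors there are and which pairs are linked. In matrix terms, one observes
\begin{equation}\label{model}
Y=\Sigma^*+W,\qquad \Sigma^*=L^*+S^*,
\end{equation}
where $L^*$ has low rank, $S^*$ is sparse and $W$ is an error. The input $Y$ may be the sample covariance matrix $\Sigma_n$ or a robust substitute. It may also be a population matrix, with $W$ a remainder of bounded spectral norm as in Chamberlain and Rothschild (1983).

POET (Fan et al., 2013) estimates the two components by principal components and thresholding when the factors are pervasive. Another line of work minimizes a nuclear norm plus $l_1$ norm penalty. Chandrasekaran et al.\ (2011) proved exact recovery for $W=0$, Hsu et al.\ (2011) weakened their incoherence condition, and Agarwal et al.\ (2012) bounded the Frobenius loss under noise. Chandrasekaran et al.\ (2012) formulated the following requirement, which Luo (2011) carried over to covariance matrices.

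\begin{Def}
A pair $(\hat L,\hat S)$ is algebraically consistent if $\hat L\succeq0$, $\hat S\succ0$, $\mathrm{rank}(\hat L)=\mathrm{rank}(L^*)$ and $\mathrm{sign}(\hat S)=\mathrm{sign}(S^*)$ entrywise.
\end{Def}

Farn\`e and Montanari (2017, 2021) extend this approach to latent eigenvalues of order $p^\alpha$ and a maximum degree $d$ of order $p^\delta$. They call the penalized solution ALCE, and they obtain UNALCE by adding the threshold back to its non-zero latent eigenvalues. Unlike Luo, they use no separate bound on the entries of $W$. They work with one inequality $\|W\|_2\le\eps$, where $\eps\asymp p^\alpha/\sqrt n$, and bound the entries by the spectral norm. For bounded rank, Theorem 2.1 of their 2017 paper asks for latent eigenvalues above a multiple of $d^3\eps$ and gives a spectral loss of order $d\eps$ for $L^*$. We know of no better guarantee of algebraic consistency from a spectral bound alone. For example, the non-convex method of Netrapalli et al.\ (2014) assumes latent eigenvalues of at least $100p\|W\|_\infty$.

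We determine how much can be deduced from such a bound, by any method. Under the incoherence scaling of Farn\`e and Montanari, with $0<\delta<1/2$, the orders are as follows.

\begin{center}
\begin{tabular}{lcc}
\hline
 & latent eigenvalues & spectral loss for $L^*$\\
\hline
Farn\`e and Montanari, sufficient & $d^3\eps$ & $d\eps$\\
ALCE and UNALCE, necessary (Theorem \ref{alce}) & $d\eps$ & $d\eps$\\
Optimal (Corollary \ref{order}, Theorem \ref{poly}) & $\sqrt d\,\eps$ & $\sqrt d\,\eps$\\
\hline
\end{tabular}
\end{center}

The main result, Theorem \ref{exact}, gives the constant in the optimal eigenvalue threshold. It changes in steps with the leverage bound $\eta$. For large $d$ and sufficiently large $p$, the constant is $2$ when $1/\eta$ is a power of $d$ with exponent in $(1,2)$. It is $\sqrt2$ for exponents in $(2,3)$, and $2/\sqrt3$ for exponents in $(4,5)$.

The obstruction is that an expander graph is close in spectral norm to a flat matrix of low rank. This fact is familiar in matrix completion (Bhojanapalli and Jain, 2014). For regular unweighted graphs, its limits are given by the Alon--Boppana theorem (Nilli, 1991; Friedman, 1993) and by spectral Moore bounds, which generalized polygons attain (Cioab\u a et al., 2019). Srivastava and Trevisan (2018) treat non-negative weights under a girth assumption. A difference of two residual covariance matrices has arbitrary signs, weights, diagonal and cycles, so we prove a bound at that level of generality. Our reduction to the distance between two decompositions is standard in optimal recovery (Donoho, 1994). Farn\`e (2026) studies a related distance, from a covariance matrix to the models with one factor fewer, and evaluates it in Frobenius norm.

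Section \ref{limits} gives the thresholds and the lower bound for ALCE and UNALCE. Section \ref{new} introduces an estimator of optimal order, Section \ref{example} describes the extremal example, and Section \ref{concl} concludes. The proofs are in the Appendix.

\section{Spectral errors and spiked eigenvalues: the limits of recovery}\label{limits}

\subsection{The model}

We write $\|M\|_2$, $\|M\|_{Fro}$ and $\|M\|_\infty$ for the spectral, Frobenius and maximum entry norms, and $\|x\|$ for the Euclidean norm of a vector. The largest $l_1$ and Euclidean norms of a row of $M$ are $\|M\|_{1,v}$ and $\|M\|_{2,v}$. The largest number of off-diagonal non-zeros in a row is $\deg(M)$. If $M$ is symmetric and has at most $k$ non-zeros per row, then
\begin{equation}\label{row}
\|M\|_2\le\|M\|_{1,v}\le\sqrt k\,\|M\|_{2,v}.
\end{equation}
Fix integers $p\ge2$ and $d\ge1$, and positive numbers $\eta,\lambda,s,\eps$.

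\begin{Ass}\label{AL}
$L^*\succeq0$, its non-zero eigenvalues are at least $\lambda$, and the orthogonal projector $P$ onto its column space satisfies $\max_iP_{ii}\le\eta$.
\end{Ass}

\begin{Ass}\label{AS}
$S^*\succ0$, $\deg(S^*)\le d$, and the non-zero off-diagonal entries of $S^*$ have modulus at least $s$.
\end{Ass}

\begin{Ass}\label{AW}
$W$ is symmetric and $\|W\|_2\le\eps$.
\end{Ass}

A pair $(L^*,S^*)$ or a triple $(L^*,S^*,W)$ that satisfies these assumptions is called \emph{admissible}. The rank is unknown and may be zero. The condition number of $L^*$ is unrestricted.

The incoherence measures of Chandrasekaran et al.\ (2011) satisfy $\max_i\sqrt{P_{ii}}\le\xi(T)\le2\max_i\sqrt{P_{ii}}$ and $\mu(\Omega)\le d+1$, with equality in the latter for regular supports. The condition $\xi(T)\mu(\Omega)\le1/54$ of Farn\`e and Montanari thus corresponds to a small value of $\eta d^2$. For $W=0$, a small value of $\eta d$ already suffices (Hsu et al., 2011).

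\begin{Def}
The pair $(\lambda,s)$ is recoverable if some map $Y\mapsto(\hat L,\hat S)$, which may depend on all the parameters above, is algebraically consistent for every admissible triple. The eigenvalue threshold is
\[
\Lambda=\Lambda(p,d,\eta)=\inf\{\lambda/\eps:\ (\lambda,s)\text{ is recoverable for some }s\}.
\]
\end{Def}

By scaling, $\Lambda$ does not depend on $\eps$.

\subsection{Thresholds for algebraic consistency}

We begin with a non-asymptotic sufficient condition. It contains a free integer $t$, which can be taken larger when $L^*$ is more incoherent.

\begin{thm}\label{upper}
Let $t\ge1$ be an integer, and suppose that $\zeta_0=\sqrt{\eta(2d+1)}$ and $\zeta=\sqrt{\eta(d+1)^t}$ are smaller than $1/2$. Define
\[
\Lambda_t=\frac1{1-2\zeta}\left(\frac{\sqrt d}{\cos\frac{\pi}{t+2}}+8\right).
\]
Suppose that Assumptions \ref{AL}--\ref{AW} hold with $s>2\eps/(1-2\zeta_0)$ and $\lambda>\Lambda_t\eps$. Then every admissible pair $(\hat L,\hat S)$ with $\|Y-\hat L-\hat S\|_2\le\eps$ is algebraically consistent, and
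\[
\|\hat L-L^*\|_2\le\Lambda_t\eps,\qquad\|\hat S-S^*\|_2\le\Lambda_t\eps .
\]
\end{thm}

The true pair is always such a pair, so $(\lambda,s)$ is recoverable and $\Lambda\le\Lambda_t$.

For the converse, define an $(m,q,\beta)$-graph to be a simple $q$-regular bipartite graph with $m$ vertices on each side, whose biadjacency matrix has second singular value at most $\beta$. Here $\beta>0$.

\begin{thm}\label{lower}
No pair $(\lambda,s)$ with $s\le2\eps$ is recoverable. If there is an $(m,q,\beta)$-graph with $q\le d$ and $1/\eta\le m\le p/2$, then
\[
\Lambda\ge2+2q/\beta .
\]
In that case, for all $\lambda$ and $s$, every estimator of $L^*$ and every estimator of $S^*$ has worst-case spectral loss at least $q\eps/\beta$.
\end{thm}

\begin{coroll}\label{order}
If $d\ge3$, $\eta\le1/d$ and $p\ge4/\eta$, then $\Lambda\ge2+d/\sqrt{d-1}$, and both worst-case losses are at least $\sqrt d\,\eps/2$.
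\end{coroll}

Thus the separation of the two components amplifies the error by a factor of order $\sqrt d$, however spiked and incoherent the factors are. The next theorem shows that the upper and lower bounds meet in four regimes.

\begin{thm}\label{exact}
Let $a$ and $b$ be fixed. In the first three statements, $d\to\infty$ and $\eta\ge d^{-a}$.
\begin{enumerate}
\item If $\eta d\to0$, $a<2$ and $p\ge d^b$ with $b>a$, then $\Lambda\sim2\sqrt d$.
\item If $\eta d^2\to0$, $a<3$ and $p\ge d^b$ with $b>a$, then $\Lambda\sim\sqrt{2d}$.
\item If $\eta d^4\to0$, $a<5$ and $p\ge2d^5$, then $\Lambda\sim2\sqrt{d/3}$.
\item If $d\ge3$ is fixed, $\eta\to0$ and $p\ge4/\eta$, then $\Lambda\to2+d/\sqrt{d-1}$.
\end{enumerate}
In each case, for every fixed $c>1$, all pairs with $\lambda\ge c\Lambda\eps$ and $s\ge2c\eps$ are eventually recoverable.
\end{thm}

The recoverable region is therefore asymptotically a quadrant: a surplus in one signal level cannot make up for a deficit in the other. The first two statements also show the value of the stronger incoherence condition. Passing from small $\eta d$ to small $\eta d^2$ lowers the threshold by the factor $\sqrt2$.

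Farn\`e and Montanari keep the incoherence product at a small constant. Our bounds cover that case as well.

\begin{coroll}\label{regime}
Let $d=\lfloor p^\delta\rfloor$ and $\sqrt\eta\,(d+1)=\kappa$, with $\delta,\kappa\in(0,1/2)$ fixed. As $p\to\infty$,
\[
1-o(1)\le\frac{\Lambda}{\sqrt{2d}}\le\frac1{1-2\kappa}+o(1).
\]
\end{coroll}

For $\kappa=1/54$ the two sides differ by the factor $27/26$.

\subsection{ALCE and UNALCE: a lower bound for all thresholds}

An ALCE solution is a minimizer $(\hat L,\hat S)$ of
\begin{equation}\label{obj}
\tfrac12\|Y-L-S\|_{Fro}^2+\psi\,\mathrm{tr}(L)+\rho\sum_{i\ne j}|S_{ij}|
\end{equation}
over $L\succeq0$ and $S\succeq0$, where $\psi,\rho\ge0$. Summing over $i<j$ instead only rescales $\rho$. We say that $(\psi,\rho)$ \emph{succeeds} on a triple if every minimizer is algebraically consistent. UNALCE keeps the column space of $\hat L$ and the off-diagonal entries of $\hat S$.

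\begin{thm}\label{alce}
Let $p\ge1/\eta+10(d+1)$, and let $s>0$ be arbitrary.
\begin{enumerate}
\item If $\lambda\le d\eps$, there is an admissible triple with $\mathrm{rank}(L^*)=1$ on which no pair $(\psi,\rho)$ succeeds.
\item If $\lambda>d\eps$, there is an admissible triple with $\mathrm{rank}(L^*)=1$ and the following property. Whenever $(\psi,\rho)$ succeeds on it, every symmetric $\tilde L$ with the column space of $\hat L$ satisfies $\|\tilde L-L^*\|_2\ge d\eps/2$.
\end{enumerate}
\end{thm}

The triples do not depend on $(\psi,\rho)$. The theorem therefore covers cross-validation, the $MC$ criterion of Farn\`e and Montanari, and oracle tuning. Its second part holds because the $l_1$ penalty rotates the latent eigenvector, and no change of the eigenvalue can undo a rotation.

These results can be read as sample sizes. In the setting of Corollary \ref{regime}, take as given that $\lambda\asymp p^\alpha$ and $\eps\asymp p^\alpha/\sqrt n$, and let $s$ be a large multiple of $\eps$. Then recovery becomes possible at $n\asymp p^\delta$, while (\ref{obj}) needs $n\gtrsim p^{2\delta}$. In particular, the order $p^{3\delta/2}$ announced by Farn\`e and Montanari (2017) cannot be derived for ALCE from Assumptions \ref{AL}--\ref{AW}. It is more than enough for the estimator of the next section.

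\section{A polynomial-time estimator of optimal order}\label{new}

The estimator of Theorem \ref{upper} requires a non-convex search. We now give an explicit one. Like the method of Netrapalli et al.\ (2014), it alternates a spectral step with hard thresholding at decreasing levels. Our spectral step is a rational filter, so it needs neither the rank nor an eigengap.

Put $k=d+1$. Let $J\ge0$ be the least integer with $10\eps2^J\ge\|Y\|_2+\eps$, and let $\omega_j=10\eps2^{J-j}$.
\begin{enumerate}
\item Set $S_0=0$.
\item For $j=0,\ldots,J-1$, put $\tau=40\sqrt k\,\omega_j$ and $Z=Y-S_j$, and compute
\[
X=S_j+\tau^2Z(Z^2+\tau^2I)^{-1}.
\]
Obtain $S_{j+1}$ from $X$ by setting to zero the entries of modulus at most $\omega_j/(5\sqrt k)$.
\item Obtain $\tilde S$ from $S_J$ by setting to zero the off-diagonal entries of modulus at most $10\eps$. Put $\hat S=\tilde S+10\sqrt k\,\eps I$.
\item Obtain $\hat L$ from $Y-\tilde S$ by keeping the eigenvalues above $11\sqrt k\,\eps$ and setting the others to zero.
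\end{enumerate}

\begin{thm}\label{poly}
Suppose that Assumptions \ref{AL}--\ref{AW} hold with $\eta(d+1)\le1/500$, $s>20\eps$ and $\lambda>22\sqrt{d+1}\,\eps$. Then $(\hat L,\hat S)$ is algebraically consistent, and
\[
\|\hat L-L^*\|_2\le22\sqrt{d+1}\,\eps,\qquad\|\hat S-S^*\|_2\le20\sqrt{d+1}\,\eps .
\]
\end{thm}

The procedure uses only $Y$, $d$ and $\eps$. Its main cost is $O(\log(2+\|Y\|_2/\eps))$ matrix inversions and one eigendecomposition. For $d\ge3$ and $p\ge4/\eta$, Theorem \ref{lower} and Corollary \ref{order} show that both signal conditions and both losses are optimal up to absolute constants.

\section{A finite geometry example}\label{example}

We exhibit two models with the same links and different numbers of factors that explain the same input. Let $A$ be the adjacency matrix of an $(m,q,\beta)$-graph, padded with zeros to size $p$. Let $w_\pm=(\mathbf 1_m',\pm\mathbf 1_m',0)'/\sqrt{2m}$ and $\Pi_\pm=w_\pm w_\pm'$. Then
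\[
A=q(\Pi_+-\Pi_-)+A_0,\qquad A_0w_\pm=0,\qquad\|A_0\|_2\le\beta .
\]
Put $c=2\eps/\beta$ and $\lambda_0=2\eps+cq$. For $\lambda_1\ge\lambda_0$ and $\sigma\ge(s+c)q+\eps$, define
\begin{equation}\label{pair}
\begin{aligned}
L_1&=\lambda_1(\Pi_++\Pi_-),& S_1&=\sigma I+sA,\\
L_2&=(\lambda_1-\lambda_0)\Pi_++(\lambda_1+\lambda_0)\Pi_-,\qquad& S_2&=\sigma I+(s+c)A .
\end{aligned}
\end{equation}
The sums $\Sigma_i=L_i+S_i$ satisfy
\[
\Sigma_1-\Sigma_2=2\eps(\Pi_+-\Pi_-)-cA_0 .
\]
The two terms act on orthogonal subspaces, so $\|\Sigma_1-\Sigma_2\|_2=2\eps$. Hence the positive definite matrix $Y=(\Sigma_1+\Sigma_2)/2$ is within $\eps$ of both sums. For $\lambda_1=\lambda_0$, the first model has two factors and the second has one.

The example is strongest when $\beta$ is small. The graphs of Wenger (1991), whose spectrum was found by Cioab\u a et al.\ (2014), beat the Ramanujan value $2\sqrt{q-1}$ in low dimension. We adjust their size by taking a quotient, in the spirit of F\"uredi (1996).

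\begin{Lemma}\label{wenger}
Let $\ell$ be a prime, let $t,j\ge1$ and $0\le i\le j$ be integers, and put $q=\ell^j$. Then there is a $(q^t\ell^i,q,\sqrt{tq})$-graph.
\end{Lemma}

The example also applies to two sampling models, for every $n$. First, if $W$ is a population remainder, both decompositions describe the same law $N(0,Y)$. Second, put $\gamma=\eps/\lambda_{\min}(Y)\le1$. The sub-Gaussian law
\[
(1-\gamma)N(0,Y)+\gamma N\big(0,\,Y+(\Sigma_i-Y)/\gamma\big)
\]
has covariance exactly $\Sigma_i$. An adversary who replaces an expected fraction $\gamma$ of the observations can turn either of these laws into $N(0,Y)$. For clean Gaussian samples from an exact model, the entries of $\Sigma_n-\Sigma^*$ are typically much smaller than its spectral norm, and our lower bounds do not apply.

\section{Conclusions}\label{concl}

For incoherent factors and sufficiently large $p$, a spectral error bound $\eps$ permits algebraic recovery down to residual covariances of order $\eps$ and latent eigenvalues of order $\sqrt d\,\eps$, and no further. Under the scaling of Farn\`e and Montanari with $0<\delta<1/2$, their condition on the residual entries has the right order, while their eigenvalue condition is larger than necessary by a factor of order $d^{5/2}$. At least a factor $\sqrt d$ of this gap is due to the penalized estimator itself, and un-shrinkage does not remove it.

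Two questions remain open. We have not found the exact constant in all incoherence regimes. When $1/\eta$ is a power of $d$ with exponent in $(3,4)$ and $p$ is large enough, the case $t=3$ of Theorem \ref{upper} and Lemma \ref{wenger} places it between $2/\sqrt3\approx1.155$ and $1/\cos(\pi/5)\approx1.236$. We also do not know whether the exact constants can be attained in polynomial time.

\appendix
\section{Proofs}

Throughout, $e_i$ is the $i$-th coordinate vector and $\langle M,N\rangle=\mathrm{tr}(M'N)$.

\subsection{Proof of Theorem \ref{upper}}

The proof has two steps. The first shows that the difference of two compatible residual matrices is small on sparse vectors. The second turns this into a bound on its spectral norm.

\begin{Lemma}\label{local}
Let $(L_1,S_1)$ and $(L_2,S_2)$ be admissible pairs with $\|L_1+S_1-L_2-S_2\|_2\le2\eps$, and put $D=S_1-S_2$. Suppose that $\deg(D)\le k$ and $z=\sqrt{\eta(k+1)^t}<1/2$ for an integer $t\ge1$. Then
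\[
\|Dx\|\le\frac{2\eps}{1-2z}\,\|x\|
\]
for every $x$ with at most $(k+1)^{t-1}$ non-zero entries.
\end{Lemma}

\noindent\emph{Proof.} Let $P_i$ project onto the column space of $L_i$, and let $Q_i=I-P_i$. A vector $y$ with at most $N$ non-zeros satisfies
\[
\|P_iy\|\le\sum_l|y_l|\,\|P_ie_l\|\le\sqrt{\eta N}\,\|y\|.
\]
Since $Q_1(L_1-L_2)Q_2=0$, we also have $\|Q_1DQ_2\|_2\le2\eps$.

Let $\theta$ be the maximum of $\|Dx\|$ over unit vectors with at most $(k+1)^{t-1}$ non-zeros, and let $x$ attain it. Coordinate vectors are among the competitors, so $\|D\|_2\le\sqrt{k+1}\,\theta$ by (\ref{row}). The vector $Dx$ has at most $(k+1)^t$ non-zeros. From
\[
Dx=P_1Dx+Q_1DQ_2x+Q_1DP_2x
\]
we get $\theta\le z\theta+2\eps+\sqrt{k+1}\,\theta\sqrt{\eta(k+1)^{t-1}}=2\eps+2z\theta$. \hfill$\square$

\medskip
The next lemma is the spectral Moore bound for signed matrices. Radial test vectors go back to Nilli (1991) and Friedman (1993). To handle signs and weights, we multiply them by the leading eigenvector and sum over all centres.

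\begin{Lemma}\label{moore}
Let $k,t\ge1$ and $\theta>0$. Let $D$ be symmetric with $\deg(D)\le k$, and suppose that $\|Dx\|\le\theta\|x\|$ for every $x$ with at most $(k+1)^{t-1}$ non-zeros. Then
\[
\|D\|_2\le\theta\left(3+\frac{\sqrt k}{2\cos\frac\pi{t+2}}\right).
\]
\end{Lemma}

\noindent\emph{Proof.} Put $\gamma=\|D\|_2$. We may assume $\gamma>3\theta$. After replacing $D$ by $-D$ if necessary, there is a unit vector $u$ with $Du=\gamma u$. Let $\mathrm{dist}$ be the distance in the graph of the off-diagonal non-zeros of $D$. For $j\ge0$ define a $p\times p$ matrix $Z_j$ by
\[
(Z_j)_{li}=u_l\,\mathbf 1\{\mathrm{dist}(l,i)=j\},
\]
and put
\[
z_j=\|Z_j\|_{Fro}^2,\qquad b_j=\langle Z_{j+1},DZ_j\rangle,\qquad c_j=\langle Z_j,DZ_j\rangle,\qquad b_{-1}=0 .
\]
The matrices $Z_j$ have disjoint supports, and $\langle Z_h,DZ_j\rangle=0$ when $|h-j|>1$. Summing by rows gives $z_j=\sum_lu_l^2\,\#\{i:\mathrm{dist}(l,i)=j\}$. Hence
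\begin{equation}\label{growth}
z_0=1,\qquad z_{j+1}\le kz_j .
\end{equation}
The $i$-th column $y$ of $Z_j$ satisfies $u'Dy=\gamma u'y=\gamma\|y\|^2$, and $Dy$ is supported at distances $j-1$, $j$ and $j+1$ from $i$. Summing over $i$ gives
\begin{equation}\label{flow}
b_{j-1}+c_j+b_j=\gamma z_j .
\end{equation}
A ball of radius $t-1$ has at most $(k+1)^{t-1}$ vertices. For $j\le t-1$ the hypothesis therefore applies to each column of $Z_j$, and
\begin{equation}\label{small}
|c_j|\le\theta z_j,\qquad|b_j|\le\theta\sqrt{z_jz_{j+1}} .
\end{equation}

Suppose that $j\le t-1$, $z_j>0$ and $b_{j-1}\le\theta z_j$, as is true for $j=0$. Then (\ref{flow}) and (\ref{small}) give $b_j\ge(\gamma-2\theta)z_j>\theta z_j$. By (\ref{small}) this forces $z_{j+1}>z_j$, and then $b_j\le\theta z_{j+1}$. By induction and (\ref{growth}),
\begin{equation}\label{jacobi}
\frac{b_j}{\sqrt{z_jz_{j+1}}}\ge\frac{\gamma-2\theta}{\sqrt k},\qquad0\le j\le t-1 .
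\end{equation}

Let $f=(f_0,\ldots,f_t)$ be the unit vector with $f_j$ proportional to $\sin\frac{(j+1)\pi}{t+2}>0$. It is the leading eigenvector of a path, so $\sum_{j<t}f_jf_{j+1}=\cos\frac\pi{t+2}$. Split $\sum_{j=0}^tf_jZ_j/\sqrt{z_j}$ as $X_1+X_2$, where $X_2$ contains the terms with $j\equiv t\pmod 2$. Then $\|X_1\|_{Fro}^2+\|X_2\|_{Fro}^2=1$, and each column of $X_1$ is supported on a ball of radius $t-1$. By (\ref{jacobi}),
\[
\frac{\gamma-2\theta}{\sqrt k}\cos\frac\pi{t+2}\le\sum_{j<t}\frac{f_jf_{j+1}b_j}{\sqrt{z_jz_{j+1}}}=\langle X_2,DX_1\rangle\le\theta\|X_1\|_{Fro}\|X_2\|_{Fro}\le\frac\theta2 .
\]
Rearranging proves the lemma. \hfill$\square$

\medskip
We now prove the theorem. The sums $\hat L+\hat S$ and $L^*+S^*$ are within $2\eps$ of each other, and $D=\hat S-S^*$ has $\deg(D)\le2d$. Lemma \ref{local} with $k=2d$ and $t=1$ gives $\|D\|_\infty\le2\eps/(1-2\zeta_0)<s$. A difference of off-diagonal signs would produce an entry of $D$ of modulus at least $s$, and both diagonals are positive. So the sign patterns agree, and in fact $\deg(D)\le d$.

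Lemmas \ref{local} and \ref{moore} with $k=d$ now give
\[
\|D\|_2\le\frac{\eps}{1-2\zeta}\left(6+\frac{\sqrt d}{\cos\frac\pi{t+2}}\right),\qquad
\|\hat L-L^*\|_2\le\|D\|_2+2\eps\le\Lambda_t\eps<\lambda .
\]
All non-zero eigenvalues of $\hat L$ and $L^*$ are at least $\lambda$. By Weyl's inequality their ranks are equal.

\subsection{Proof of Theorem \ref{lower}}

If two admissible pairs have sums within $2\eps$, the midpoint of the sums is a possible input for both. No estimator is then algebraically consistent for both unless their ranks and signs agree. Moreover, for each component, every estimator errs on one of the pairs by at least half the distance between the two values of that component.

For $s\le2\eps$, apply this to $L_1=L_2=0$, $S_1=3\eps I$ and $S_2=S_1+2\eps(e_1e_2'+e_2e_1')$.

For the other claims, use (\ref{pair}). Both residual matrices satisfy Assumption \ref{AS}, and all leverages are at most $1/m\le\eta$. If $\lambda\le\lambda_0$, the choice $\lambda_1=\lambda_0$ gives admissible pairs of ranks two and one, for every $s$. Hence $\Lambda\ge\lambda_0/\eps=2+2q/\beta$. For arbitrary $\lambda$, the choice $\lambda_1=\lambda+\lambda_0$ gives admissible pairs with $\|L_1-L_2\|_2=\lambda_0\ge2q\eps/\beta$ and $\|S_1-S_2\|_2=2q\eps/\beta$.

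\subsection{Proof of Corollary \ref{order}}

By repeated $2$-lifts of $K_{d,d}$, Marcus et al.\ (2015) obtain a $(2^jd,d,2\sqrt{d-1})$-graph for all $d\ge3$ and $j\ge0$. Since $1/\eta\ge d$, some $j$ satisfies $1/\eta\le2^jd\le2/\eta\le p/2$. Theorem \ref{lower} applies to this graph.

\subsection{Proof of Lemma \ref{wenger}}

Let $H$ be an additive subgroup of $\mathbb F_q$ of index $\ell^i$. The group $V=\mathbb F_q^t\times(\mathbb F_q/H)$ has order $m=q^t\ell^i$. For $x\in\mathbb F_q$, let $G_x$ be the image in $V$ of the line $\{y(1,x,\ldots,x^t):y\in\mathbb F_q\}$. It is a subgroup of order $q$, because the first coordinate determines $y$.

One side of the graph is $V$. The other consists of the pairs $(x,C)$ with $C$ a coset of $G_x$. Join $v$ to $(x,C)$ when $v\in C$. Each side has $m$ vertices, and every degree is $q$.

The biadjacency matrix $B$ satisfies $(BB')_{vw}=\#\{x:v-w\in G_x\}$. So each character $\chi$ of $V$ is an eigenvector of $BB'$, with eigenvalue $q\cdot\#\{x:\chi\text{ is trivial on }G_x\}$. Fix a non-trivial additive character $\chi_0$ of $\mathbb F_q$. A non-trivial $\chi$ lifts to $\mathbb F_q^{t+1}$ as $v\mapsto\chi_0(\sum_{h=0}^ta_hv_h)$, with the $a_h$ not all zero. It is trivial on $G_x$ exactly when $\sum_ha_hx^h=0$. This polynomial has at most $t$ roots, so the eigenvalue is at most $tq$.

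\subsection{Proof of Theorem \ref{exact}}

For the first three statements, apply Theorem \ref{upper} with $t=1,2,4$ respectively. Then $\zeta_0,\zeta\to0$, and $1/\cos\frac\pi{t+2}$ equals $2$, $\sqrt2$ and $2/\sqrt3$. This gives the upper bounds, already for $s\ge2c\eps$.

For the lower bounds with $t=1,2$, note that the hypotheses force $a>t$. Fix integers $0<i<j$ with $a<t+i/j<\min(b,t+1)$. Let $\ell$ be the largest prime not exceeding $d^{1/j}$. By the prime number theorem, $q=\ell^j\sim d$. The graph of Lemma \ref{wenger} has $m\sim d^{t+i/j}$, so eventually $1/\eta\le m\le p/2$. Theorem \ref{lower} gives $\Lambda\ge2\sqrt{q/t}$, which matches the upper bound.

For $t=4$, let $\ell$ be the largest prime not exceeding $d-1$. The incidence graph of the generalized hexagon of order $(\ell,\ell)$ is an $(m,\ell+1,\sqrt{3\ell})$-graph with $m=\sum_{h=0}^5\ell^h$ (Cioab\u a et al., 2019, Table 1). Here $m\le d^5\le p/2$ and $m\sim d^5$, so eventually $m\ge1/\eta$. Theorem \ref{lower} gives $\Lambda\ge(1-o(1))\,2\sqrt{d/3}$.

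In the fourth statement, the lower bound is Corollary \ref{order}. For the upper bound we adapt the Chebyshev argument that Lubotzky et al.\ (1988) used to bound diameters. Fix $t$, and put $\theta=2\eps/(1-2\sqrt{\eta(d+1)^{t+1}})$, so that $\theta\to2\eps$. Let $s\ge2c\eps$, and take two admissible pairs with sums within $2\eps$. For small $\eta$ their signs agree, as in the proof of Theorem \ref{upper}. So $D=S_1-S_2$ has $\deg(D)\le d$.

Let $U$ be the ball of radius $t$ around a vertex $i$ in the graph of $D$. Let $D_U$ be $D$ with the entries outside $U\times U$ set to zero. Lemma \ref{local}, with $t+1$ in place of $t$, gives $\|D_U\|_2\le\theta$. Also $D^je_i=D_U^je_i$ for $j\le t$. If $T_t$ is the Chebyshev polynomial of the first kind, it follows that
\[
\|T_t(D/\theta)e_i\|=\|T_t(D_U/\theta)e_i\|\le1 .
\]
This column has at most $|U|\le1+d\sum_{j<t}(d-1)^j\le3(d-1)^t$ non-zeros. By (\ref{row}), $\|T_t(D/\theta)\|_2\le\sqrt3\,(d-1)^{t/2}$.

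If $\|D\|_2>\theta$, write $\|D\|_2=\theta\cosh y$ with $y>0$. Then $e^{ty}/2\le\cosh(ty)\le\sqrt3\,(d-1)^{t/2}$. In all cases, therefore,
\[
\|L_1-L_2\|_2\le2\eps+\theta\cosh\left(\tfrac12\log(d-1)+\tfrac2t\right).
\]
The ranks agree whenever $\lambda$ exceeds the right-hand side. Letting $\eta\to0$ and then $t\to\infty$, that side tends to $(2+d/\sqrt{d-1})\eps$.

\subsection{Proof of Corollary \ref{regime}}

The upper bound is Theorem \ref{upper} with $t=2$, for which $\zeta=\kappa$ and $\zeta_0\to0$. For the lower bound, fix $i,j$ with $2<2+i/j<\min(3,1/\delta)$, and choose $\ell$ as in the preceding proof. Lemma \ref{wenger} with $t=2$ gives a graph with $q\sim d$ and $d^2\ll m\ll p$. Theorem \ref{lower} gives $\Lambda\ge\sqrt{2q}$.

\subsection{Proof of Theorem \ref{alce}}

\emph{The triple.} Let $m$ be the least multiple of $d+1$ with $m\ge3(d+1)$ and $2m\ge1/\eta$. Then $2m+2(d+1)+4\le p$. Partition the variables into the following blocks: a main block $I_+\cup I_-$ with $|I_\pm|=m$, two cliques of size $d+1$, two pairs, and singletons.

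Put $h=0$ for the first statement and $h=d$ for the second. Divide each of $I_+$ and $I_-$ into groups of size $h+1$. Let $A$ have zero diagonal, entries $+1$ within the two cliques and within the groups of $I_+$, entries $-1$ within the groups of $I_-$, and zeros elsewhere. Let $v_\pm$ be the normalized indicator vectors of $I_\pm$, and let $u=(v_++v_-)/\sqrt2$. Set
\[
L^*=\lambda uu',\qquad S^*=(sd+2\eps)I+sA .
\]
Let $W$ equal $\eps$ at the off-diagonal positions of the two pairs, and zero elsewhere. The triple is admissible, and $Y$ is positive definite and block diagonal.

\emph{Optimality conditions.} Suppose that $(\psi,\rho)$ succeeds. A minimizer then has $\hat L=\hat\lambda\hat u\hat u'$, with $\hat\lambda>0$ and $\|\hat u\|=1$. Since $\hat S\succ0$, the constraint on $S$ is inactive. The residual $R=Y-\hat L-\hat S$ therefore satisfies
\begin{equation}\label{kkt}
R_{ii}=0,\quad|R_{ij}|\le\rho,\quad R_{ij}=\rho A_{ij}\ \text{ if }A_{ij}\ne0,\quad R\preceq\psi I,\quad R\hat u=\psi\hat u .
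\end{equation}
If $i\ne j$ and $A_{ij}=0$, then $R_{ij}=(L^*+W-\hat L)_{ij}$. Testing $R\preceq\psi I$ on the indicator of a clique gives $\psi\ge\rho d$.

\emph{Symmetry.} Let $O$ be a signed permutation matrix with $OYO'=Y$. Then $(O\hat LO',O\hat SO')$ is a minimizer, and by convexity so is its average with $(\hat L,\hat S)$. The averaged low rank component must have rank one, so $O\hat u=\pm\hat u$.

Changing the sign of one block at a time shows that $\hat u$ is supported on a single block. Exchanging the two cliques, or the two pairs, excludes those blocks. Hence $R_{ij}=\eps$ on the pairs, and $\rho\ge\eps$. A singleton is excluded because it would give $\psi=R_{ii}=0$, whereas $\psi\ge\rho d>0$. So $\hat u$ is supported on the main block.

Now consider transpositions within a group, and exchanges of two groups in the same half. They generate a group that is transitive on each half, so $|\hat u_i|$ is constant on each half. Each half has at least three groups, so each generator fixes a coordinate in both halves and must satisfy $O\hat u=\hat u$. Therefore, for some angle $\phi$,
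\[
\hat u=c_+v_++c_-v_-,\qquad c_+=\cos(\pi/4+\phi),\quad c_-=\sin(\pi/4+\phi).
\]

\emph{Reduction to two dimensions.} Let $\Delta$ be the $2\times2$ matrix of $L^*-\hat L$ in the basis $(v_+,v_-)$, and put $\nu=(h+1)/m\le1/3$. On the main block, $R$ equals $L^*-\hat L$ with the diagonal blocks of the groups replaced by those of $\rho A$. So $R$ acts on the span of $v_+$ and $v_-$ as
\begin{equation}\label{two}
\Delta-\nu\,\mathrm{diag}(\Delta)+\rho h\,\mathrm{diag}(1,-1).
\end{equation}
Consequently
\begin{align*}
\rho d\le\psi=\hat u'R\hat u&=\lambda\cos^2\phi-\hat\lambda-\nu\left(\tfrac\lambda2-\hat\lambda(c_+^4+c_-^4)\right)+\rho h(c_+^2-c_-^2)\\
&\le\lambda-(1-\nu)\hat\lambda+\rho h .
\end{align*}
For $h=0$ this gives $\lambda>\rho d\ge d\eps$, which proves the first statement.

For $h=d$ it gives $\hat\lambda\le3\lambda/2$, and so $\nu\hat\lambda\le\lambda/2$. The unit vector $\hat v=c_-v_+-c_+v_-$ is orthogonal to $\hat u$, so $\hat v'R\hat u=0$ by (\ref{kkt}). We have $\hat v'u=\sin\phi$, $2c_+c_-=\cos2\phi$ and $c_-^2-c_+^2=\sin2\phi$. By (\ref{two}), the equation $\hat v'R\hat u=0$ reads
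\[
(\lambda-\nu\hat\lambda\cos2\phi)\sin2\phi=-2\rho d\cos2\phi .
\]
If $|\sin\phi|<1/2$, then $\cos2\phi>1/2$ and the bracket lies in $(0,\lambda]$. This gives $2\lambda|\sin\phi|\ge\rho d\ge d\eps$. If $|\sin\phi|\ge1/2$, the same conclusion follows from $\lambda>d\eps$. Finally $\tilde L\hat v=0$, so
\[
\|\tilde L-L^*\|_2\ge\|L^*\hat v\|=\lambda|\sin\phi|\ge d\eps/2 .
\]

\subsection{Proof of Theorem \ref{poly}}

We show by induction that $D=S^*-S_j$ is symmetric, has at most $2k$ non-zeros per row, and satisfies $\|D\|_{2,v}\le\omega_j$. This holds for $j=0$, because $\|S^*\|_2\le\|\Sigma^*\|_2\le\|Y\|_2+\eps$.

Assume it for some $j<J$, and write $\omega=\omega_j\ge20\eps$. Then $Z=L^*+E$ with $E=D+W$, and (\ref{row}) gives
\[
\|D\|_2\le\|D\|_{1,v}\le\sqrt{2k}\,\omega,\qquad\|E\|_2\le2\sqrt k\,\omega=\tau/20 .
\]
Let $\|M\|_{(k)}$ be the largest Euclidean norm of at most $k$ entries from one row of $M$. This is a norm, and it is bounded by each of $\|M\|_{2,v}$, $\|M\|_2$ and $\sqrt k\|M\|_\infty$. We also use that $M=PMP$ implies $\|M\|_\infty\le\eta\|M\|_2$ and $\|M\|_{2,v}\le\sqrt\eta\|M\|_2$.

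\emph{The spectral step.} Let $\mathrm i$ be the imaginary unit. Put $g(x)=\tau^2x/(x^2+\tau^2)$ and
\[
G=(Z-\mathrm i\tau I)^{-1},\qquad F=\tau(\tau I+\mathrm iL^*)^{-1},\qquad H=I-F .
\]
Then $g(Z)=\tau^2\,\mathrm{Re}\,G$, $\|G\|_2\le1/\tau$, $\|F\|_2\le1$, $\|H\|_2\le1$ and $H=PHP$. The matrix $G_0=(L^*-\mathrm i\tau I)^{-1}$ equals $\mathrm iF/\tau$. The resolvent identity $G=G_0-G_0EG_0+G_0EGEG_0$ gives
\[
X-S^*=g(Z)-D=g(L^*)+\mathrm{Re}\,\{(HDH-HD-DH)+FWF-FEGEF\}.
\]
We bound the four terms in the norm $\|\cdot\|_{(k)}$.
\begin{enumerate}
\item Since $g(L^*)=Pg(L^*)P$ and $|g|\le\tau/2$, the first term contributes at most $\sqrt k\,\eta\tau/2=20\eta k\omega$.
\item The entries of $HD$ and $DH$ are at most $\eta\|D\|_{1,v}$ in modulus, and those of $HDH$ are at most $\eta\|D\|_2$. The second term contributes at most $3\sqrt2\,\eta k\omega\le5\eta k\omega$.
\item The third term contributes at most $\eps\le\omega/20$.
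\item We have $\|FE\|_{2,v}\le\omega+\eps+\sqrt\eta\|E\|_2\le2\omega$ and $\|GEF\|_2\le1/20$. The fourth term contributes at most $\omega/10$.
\end{enumerate}
Since $25\eta k\le1/20$, we conclude that $\|X-S^*\|_{(k)}\le\omega/5$.

\emph{The thresholding step.} Fix a row. Outside the support of $S^*$, each surviving entry exceeds $\omega/(5\sqrt k)$ in modulus. So fewer than $k$ such entries survive, and their Euclidean norm is at most $\omega/5$. On the support of $S^*$, which has at most $k$ positions, thresholding changes each entry by at most $\omega/(5\sqrt k)$. The error there has norm at most $2\omega/5$. The row of $S^*-S_{j+1}$ thus has at most $2k$ non-zeros, and its norm is at most $\sqrt5\,\omega/5\le\omega/2$. Both steps preserve symmetry, so the induction is complete.

\emph{The output.} We now have $\|S^*-S_J\|_{2,v}\le10\eps$. Since $s>20\eps$, step 3 removes exactly the off-diagonal entries outside the support of $S^*$, and the remaining ones have the correct signs. By (\ref{row}), $\|\tilde S-S^*\|_2\le10\sqrt k\,\eps$. Hence $\hat S\succeq S^*\succ0$ and $\|\hat S-S^*\|_2\le20\sqrt k\,\eps$.

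Finally, $\|Y-\tilde S-L^*\|_2\le11\sqrt k\,\eps<\lambda/2$. By Weyl's inequality, exactly $\mathrm{rank}(L^*)$ eigenvalues of $Y-\tilde S$ exceed $11\sqrt k\,\eps$, and the others have modulus at most $11\sqrt k\,\eps$. So $\hat L\succeq0$ has the correct rank, and $\|\hat L-L^*\|_2\le22\sqrt k\,\eps$.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agarwal, A., S. Negahban, and M. J. Wainwright (2012). Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. \emph{Ann. Statist.} 40, 1171--1197.

Bhojanapalli, S. and P. Jain (2014). Universal matrix completion. \emph{Proceedings of ICML}.

Chamberlain, G. and M. Rothschild (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. \emph{Econometrica} 51, 1281--1304.

Chandrasekaran, V., P. A. Parrilo, and A. S. Willsky (2012). Latent variable graphical model selection via convex optimization. \emph{Ann. Statist.} 40, 1935--1967.

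Chandrasekaran, V., S. Sanghavi, P. A. Parrilo, and A. S. Willsky (2011). Rank-sparsity incoherence for matrix decomposition. \emph{SIAM J. Optim.} 21, 572--596.

Cioab\u a, S. M., J. H. Koolen, and H. Nozaki (2019). A spectral version of the Moore problem for bipartite regular graphs. arXiv:1805.01056.

Cioab\u a, S. M., F. Lazebnik, and W. Li (2014). On the spectrum of Wenger graphs. \emph{J. Combin. Theory Ser. B} 107, 132--139.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.

Fan, J., Y. Liao, and M. Mincheva (2013). Large covariance estimation by thresholding principal orthogonal complements. \emph{J. R. Stat. Soc. Ser. B} 75, 603--680.

Farn\`e, M. (2026). Structural latent dimension under declared links: margins, tangent cones and detection limits. arXiv:2611.19322.

Farn\`e, M. and A. Montanari (2017). A large covariance matrix estimator under intermediate spikiness regimes. arXiv:1711.08950.

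Farn\`e, M. and A. Montanari (2021). Large factor model estimation by nuclear norm plus $l_1$ norm penalization. arXiv:2104.02422.

Friedman, J. (1993). Some geometric aspects of graphs and their eigenfunctions. \emph{Duke Math. J.} 69, 487--525.

F\"uredi, Z. (1996). New asymptotics for bipartite Tur\'an numbers. \emph{J. Combin. Theory Ser. A} 75, 141--144.

Hsu, D., S. M. Kakade, and T. Zhang (2011). Robust matrix decomposition with sparse corruptions. \emph{IEEE Trans. Inform. Theory} 57, 7221--7234.

Lubotzky, A., R. Phillips, and P. Sarnak (1988). Ramanujan graphs. \emph{Combinatorica} 8, 261--277.

Luo, X. (2011). Recovering model structures from large low rank and sparse covariance matrix estimation. arXiv:1111.1133.

Marcus, A. W., D. A. Spielman, and N. Srivastava (2015). Interlacing families I: Bipartite Ramanujan graphs of all degrees. \emph{Ann. of Math.} 182, 307--325.

Netrapalli, P., U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain (2014). Non-convex robust PCA. arXiv:1410.7660.

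Nilli, A. (1991). On the second eigenvalue of a graph. \emph{Discrete Math.} 91, 207--210.

Srivastava, N. and L. Trevisan (2018). An Alon--Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. \emph{Proceedings of SODA}. arXiv:1707.06364.

Wenger, R. (1991). Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s. \emph{J. Combin. Theory Ser. B} 52, 113--116.

\endgroup
\end{document}
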